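# Winning Lottery Tickets in Black-Box Neural Networks with Arbitrary Unknown Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum ridgelet transform and its dequantization select sparse subnetworks of exponentially wide shallow networks. They apply to networks that compute modulo a prime, and they control only the training error. We study real networks $f(x)=\sum_{i=1}^W g_i(a_i^\top x)$ on $\mathbb R^D$, given as a black box. The directions $a_i$ are arbitrary, and the activation functions $g_i$ are unknown and may all differ.

Suppose that the network has norm at most $B$, in a path norm that is finite for ReLU, sigmoid, tanh, softplus, GELU and SiLU. We give a classical algorithm that runs in time $\operatorname{poly}(D,B/\epsilon,\log W)$ and returns $O(B^2/\epsilon^2)$ hidden nodes. Their directions nearly coincide with directions of the original nodes, and they approximate $f$ within $\epsilon$ on the entire unit ball. For activations that are merely Lipschitz, the algorithm takes time polynomial in $W$. We prove that a power of $W$ is then necessary, even for quantum computers. The main tool is a filter that does not depend on the activations and turns queries to the whole network into queries to exponentially small parts of it.

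## 1 Introduction

The lottery ticket hypothesis suggests that a large neural network contains a small subnetwork of comparable accuracy [3]. For one hidden layer, existence is well understood. Sampling nodes in proportion to their weights gives error $\epsilon$ with $O(B^2/\epsilon^2)$ nodes, where $B$ is a path norm, whatever the original width [4, 5]. The algorithmic challenge is to find such nodes when the network is too wide to inspect.

Yamasaki, Subramanian, Hayakawa and Sonoda [2] proposed to do this with a quantum ridgelet transform, which samples nodes from a network of width $\exp(O(D))$. Isogai, Yamasaki, Sonoda and Murao [1] then gave a classical sampler for the same distribution, with runtime polynomial in the size of the dataset. The related sampler for optimized random features has also been dequantized [6].

The nodes in [1, 2] have the form $g((a^\top x-b)\bmod P)$, and the analysis rests on an isometry over the finite field $\mathbb Z_P$. Going beyond this discretized setting is left open in [1]. We therefore ask the question behind both works for ordinary networks. Can a winning ticket be found at a cost polylogarithmic in the width, with a guarantee on unseen inputs? If so, for which activation functions, and is a quantum computer needed?

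### 1.1 Problem

Random examples are unlikely to suffice, since learning from them is cryptographically hard already at polynomial width [7]. Recent polynomial-time learners treat ReLU networks with positive output weights [8, 9]. We instead let the algorithm evaluate the network at inputs of its choice, as in model extraction. Two obstacles remain.

The first is to observe individual nodes. Extraction algorithms for ReLU networks locate the kinks of $f$ along a line [10, 11], but a sigmoid or GELU network has no kinks. Algorithms for smooth activations use the span of sampled Hessians. They need linearly independent directions [12], or incoherent directions and width at most about $D^2$ [13]. The general query learner of [14] uses polynomial regression, and its runtime is exponential in $\operatorname{poly}(1/\epsilon)$.

The second obstacle is that no single node need matter. Every weight may be exponentially small. Nodes may also cluster at many scales and cancel one another.

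### 1.2 Main Contributions

Table 1 summarizes the results.

**Polylogarithmic dependence on the width.** Theorem 1 finds a ticket with $O(B^2/\epsilon^2)$ nodes in time $\operatorname{poly}(D,B/\epsilon,\log W)$. It assumes no separation, independence, genericity or sign condition, and it needs no knowledge of the activations. The error bound is uniform, so one ticket serves every data distribution on the unit ball.

**All Lipschitz activations.** Theorem 2 recovers any sum of $W$ Lipschitz ridge functions in time polynomial in all parameters. We know of no earlier worst-case polynomial-time algorithm with a uniform guarantee, even for sigmoid networks of polynomial width.

**Lower bounds that include quantum algorithms.** Theorem 3 shows that the cosine activation requires $W^{\Omega(1)}$ queries. It also shows that the distant queries made by our algorithm cannot be avoided.

**Table 1.** Approaches to constructing a small shallow network.

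| Approach | Access | Activation | Condition on directions | Error | Cost in $W$ |
|---|---|---|---|---|---|
| [1, 2] | dataset | modulo $P$ | on a grid | empirical | polylog |
| [10] | queries | ReLU | none | Gaussian $L^2$ | poly |
| [11] | queries | ReLU | general position | exact | poly |
| [12] | queries | smooth, unknown | independent, well conditioned | uniform | poly, $W\le D$ |
| Theorem 1 | queries | finite curvature norm, unknown | none | uniform | polylog |
| Theorem 2 | queries | Lipschitz, unknown | none | uniform | poly (necessary) |

**Implications.** For the standard activations listed in the abstract, black-box ticket finding admits no superpolynomial quantum speedup, even at exponential width. For general Lipschitz activations, the worst-case dependence on the width is $W^{\Theta(1)}$ for classical and quantum algorithms alike.

## 2 Settings

### 2.1 Networks and Norms

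A network of width $W$ is a function
$$f(x)=\sum_{i=1}^W g_i(a_i^\top x),\qquad a_i\in\mathbb R^D,\quad \|a_i\|=1. \tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm. Output weights, scales and biases are absorbed into the Lipschitz functions $g_i:\mathbb R\to\mathbb R$.

When the distributional derivative $g''$ is a measure, define the *curvature norm*
$$\operatorname{Cur}(g)=\int(1+|y|)\,d|g''|(y).$$
This quantity underlies the path norm of Li, Ma and Wu [15]. It is finite for ReLU, leaky ReLU, ELU, softplus, GELU, SiLU, sigmoid and tanh. By a change of variables, a conventional network $\sum_i w_i\sigma(\tilde a_i^\top x-b_i)$ has the form (1) with
$$\sum_i\operatorname{Cur}(g_i)\le \operatorname{Cur}(\sigma)\sum_i|w_i|\,(1+\|\tilde a_i\|+|b_i|).$$

### 2.2 Access Model and Winning Tickets

An *$\eta$-oracle* evaluates a fixed measurable function $\tilde f$ with $|\tilde f-f|\le\eta$. The algorithm knows $D$ and upper bounds on the width and the norm. As in [1], arithmetic on real numbers has unit cost. So does drawing a uniform or Gaussian random number.

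Let $\mathbb B$ be the unit ball, $\|\cdot\|_{\mathbb B}$ the supremum norm on it, and $y_+=\max(y,0)$.

**Definition (Ticket).** An $(\epsilon,\zeta)$-ticket of size $N$ for $f$ is a network
$$\hat f(x)=\ell(x)+\sum_{p=1}^N\hat w_p\,(\hat a_p^\top x-\hat b_p)_+$$
such that $\ell$ is affine, $\|f-\hat f\|_{\mathbb B}\le\epsilon$, and each $\hat a_p$ is a unit vector within distance $\zeta$ of some $\pm a_i$.

## 3 Sampling Hidden Nodes from a Black Box

### 3.1 Classical algorithm for finding winning tickets

Let $0<\epsilon\le B$ and $0<\zeta\le1$, and put $X=2DWB/(\epsilon\zeta)$. The letter $C$ denotes a sufficiently large absolute constant.

**Theorem 1 (Polylogarithmic dependence on the width).** *There is a randomized classical algorithm with the following property. Let $f$ be any network (1) with $\sum_i\operatorname{Cur}(g_i)\le B$. Given an $\eta$-oracle with $\eta\le BX^{-C}$, the algorithm runs in time*
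$$\operatorname{poly}(D,\ B/\epsilon,\ 1/\zeta,\ \log W).$$
*With probability at least $9/10$, all its queries have norm at most $X^C$, and it returns an $(\epsilon,\zeta)$-ticket of size $O(B^2/\epsilon^2)$ with $\sum_p|\hat w_p|=O(B)$.*

The size is optimal up to a constant when $D\ge CB^2/\epsilon^2$ (Appendix D).

We use ReLU nodes in the output because the activations are unknown. Softplus, GELU, SiLU and ELU differ from ReLU by a bounded function, so one rescaled node of any of these types can replace each output node. For sigmoid or tanh, a staircase of $O(B/\epsilon)$ steep nodes can replace each one.

**Theorem 2 (All Lipschitz activations).** *Suppose only that $\sum_i\operatorname{Lip}(g_i)\le B$. Given an $\eta$-oracle with $\eta\le BX^{-C}$, a randomized classical algorithm finds an $(\epsilon,\zeta)$-ticket of size $\operatorname{poly}(D,B/\epsilon)$ with probability at least $9/10$, in time $\operatorname{poly}(D,B/\epsilon,1/\zeta,W)$.*

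Both theorems are proved in Appendix C.

### 3.2 Main Idea of the Algorithm

**Querying a subnetwork.** Draw Gaussian vectors $u,v$, and give node $i$ the label $t_i=a_i^\top u/a_i^\top v$. At the point $r(u-tv)$, its input is proportional to $r(t_i-t)$. Under the curvature bound, a second difference of $f$ at this point mostly involves nodes with $|t_i-t|\lesssim1/r$. However, these nodes respond with different unknown shapes and shifts.

We remove this dependence with the identity
$$\iint\psi\big(r(\tau-y)\big)K(y)\,dy\,\frac{dr}{|r|}=\psi(0)\,\chi_\delta(\tau). \tag{2}$$
Here $\chi_\delta$ is a smoothed Haar wavelet, and one kernel $K$ works for all shapes $\psi$. Applied to every node at once, (2) yields sums over the nodes whose labels lie in a chosen interval.

Identity (2) is a form of filtered back-projection, the mechanism behind ridgelet reconstruction [16]. Wavelets in the angular variable also appear in orthonormal ridgelets [17]. Our algorithm depends on a quantitative version. The number of queries is independent of the length of the interval, while the expected error is proportional to that length. Exponentially short intervals are therefore accessible.

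**From interval sums to sampling.** We descend a random branch of the dyadic tree of labels and stop when a child interval has unusually large weight per unit length. This is a Calderón–Zygmund stopping rule [18], used in a tree search reminiscent of [19].

A dense interval consists mostly of nearly parallel nodes. The reason, also exploited in [10], is that random projections separate distinct directions. Two nodes collide with probability inversely proportional to their distance, and merging them causes an error proportional to that distance. These factors cancel, so no separation assumption is needed. We replace the nodes of the interval by one node and obtain a bounded, nearly unbiased estimator of the network.

### 3.3 Limits of classical and quantum algorithms

**Theorem 3.** *Let $D$ be large and $\eta=2^{-D^3}$. Consider classical or quantum algorithms that, given any $\eta$-oracle, return $\hat f$ with $\|f-\hat f\|_{\mathbb B}\le1/4$ with probability at least $2/3$.*

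1. *There is a family of cosine networks with $\sum_i\operatorname{Lip}(g_i)\le\operatorname{poly}(D)$ and $\log W=\Theta(D\log D)$ on which $\Omega(W^{1/12})$ queries are necessary.*
2. *There is a family of networks with one known analytic activation, $\sum_i\operatorname{Cur}(g_i)\le\operatorname{poly}(D)$ and $\log W=O(D^2)$, on which $\Omega(2^{D/2})$ queries are necessary if all queries have norm at most $2^D$.*

In both parts the oracle is more precise than Theorems 1 and 2 require. In particular, Theorem 1 handles the second family in polynomial time by querying farther away. The proof is in Appendix D.

The modular networks of [1, 2] behave like the first family when given as black boxes. Their activation has mean zero. Hence, if $g(b)\ne0$, the average of $g((a^\top(x-s)+b)\bmod P)/g(b)$ over $a\in\mathbb Z_P^D$ is the indicator of the point $s$, and uniform approximation requires unstructured search.

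## 4 Conclusion and Discussion

A winning ticket of an exponentially wide shallow network can be found classically from polynomially many evaluations, with a uniform error bound and without knowing the activations. The algorithm uses the fact that standard activations become affine far from the origin. Periodic activations lack this property, and for them a power of the width can be unavoidable even with quantum queries. Gated units, which multiply two ridge functions, are a natural next case.

## Appendix A. Preliminaries

Our Fourier convention is $\widehat F(\omega)=\int F(y)e^{-i\omega y}dy$. We use two standard results.

**Uniform sampling bound.** Let $(w_s,z_s,b_s)$, $s\le N$, be i.i.d. with $|w_s|\,\|z_s\|\le H$. Put $Z_s(x)=w_s[(z_s^\top x-b_s)_+-(-b_s)_+]$. Then
$$\mathbb E\,\Big\|\frac1N\sum_sZ_s-\mathbb EZ_1\Big\|_{\mathbb B}\le\frac{4H}{\sqrt N}. \tag{3}$$
Indeed, symmetrization and the contraction inequality [20, Theorem 4.12] bound the left side by $\frac4N\mathbb E\big\|\sum_s\varepsilon_s|w_s|z_s\big\|$, where the $\varepsilon_s$ are independent random signs.

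**Unstructured search.** Finding one marked item among $n$ with probability $2/3$ requires $\Omega(\sqrt n)$ quantum queries [21].

## Appendix B. Key technical lemmas

### B.1 A filter for all activations

Let $\chi=\mathbf 1_{[0,1)}-\mathbf 1_{[-1,0)}$. For a Lipschitz function $\psi$, define the possibly infinite norms
$$\|\psi\|_{\rm cur}=\|\psi\|_1+\|(1+|y|)\psi'\|_1+|\psi''|(\mathbb R),$$
$$\|\psi\|_{\rm lip}=\|\psi\|_\infty+\operatorname{Lip}(\psi)+\sup_y\Big|\int_0^y\psi\Big|.$$

**Lemma 4 (Directional filter).** *For $0<\kappa<1/2$, one can compute in time $\operatorname{poly}(1/\kappa)$ a list of real triples $(c_\nu,r_\nu,y_\nu)$, with entries bounded by $\operatorname{poly}(1/\kappa)$, that has the following property. For every $\psi$ and every random variable $\tau$ with density at most $p$,*
$$\mathbb E\Big|\sum_\nu c_\nu\psi\big(r_\nu(\tau-y_\nu)\big)-\psi(0)\chi(\tau)\Big|\le\kappa\min\Big\{p\|\psi\|_{\rm cur},\ \big(1+p+\mathbb E|\tau|^{1/2}\big)\|\psi\|_{\rm lip}\Big\}.$$

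*Proof.* We construct the kernel, prove (2), and then discretize it.

*The kernel.* Let $\delta=\kappa/12$, and let $\chi_\delta$ be the convolution of $\chi$ with the $N(0,\delta^2)$ density. Then $\|\chi-\chi_\delta\|_1\le4\delta$. Both norms dominate $|\psi(0)|$, so replacing $\chi$ by $\chi_\delta$ uses at most a third of the allowed error.

Define the real function $K$ by $\widehat K(\omega)=|\omega|\widehat{\chi_\delta}(\omega)/2\pi$. Since $\widehat\chi(0)=0$, the function $\widehat K$ is $C^1$ and piecewise $C^2$, with $\widehat K(0)=\widehat K'(0)=0$. It and its first two derivatives are $O((1+|\omega|)^3e^{-\delta^2\omega^2/2})$. By Plancherel's theorem, $(1+y^2)K$ and $(1+|y|)K'$ have $L^2$ norms at most $\operatorname{poly}(1/\delta)$. The Cauchy–Schwarz inequality now gives
$$C_\delta:=\int(1+|y|)^{5/4}|K(y)|\,dy+\|K'\|_1\le\operatorname{poly}(1/\delta).$$
Moreover, $\int K=\int yK=0$.

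*The identity.* Put $\psi_r(y)=\psi(ry)$ and $U_r=\psi_r*K$. We claim that
$$\|U_r\|_1\le2C_\delta\|\psi\|_{\rm cur}\min(|r|^{-1},|r|^{1/4}),\qquad \|U_r\|_\infty\le C_\delta\|\psi\|_{\rm lip}\min(|r|^{-1},|r|). \tag{4}$$

In the first inequality, the factor $|r|^{-1}$ comes from $\|\psi_r\|_1=\|\psi\|_1/|r|$. For the other factor, write
$$U_r=\int[\psi_r(\cdot-y)-\psi_r+y\psi_r']\,K(y)\,dy.$$
The bracket has $L^1$ norm at most $\min(2|y|,|r|y^2)\|\psi\|_{\rm cur}\le2|r|^{1/4}|y|^{5/4}\|\psi\|_{\rm cur}$. In the second inequality, the factor $|r|^{-1}$ follows by integrating by parts. The factor $|r|$ follows from $U_r=\int[\psi_r(\cdot-y)-\psi_r]K(y)\,dy$.

Suppose that $\|\psi\|_{\rm cur}<\infty$. Then $\widehat\psi(\omega)=O((1+\omega^2)^{-1})$, and $\int U_r\,dr/|r|$ converges in $L^1$ by (4). Its Fourier transform at $\omega\ne0$ is
$$\widehat K(\omega)\int\widehat\psi(\omega/r)\frac{dr}{r^2}=\frac{\widehat K(\omega)}{|\omega|}\int\widehat\psi=\psi(0)\widehat{\chi_\delta}(\omega).$$
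This proves (2) in $L^1$. For $\psi\in C_c^\infty$ the integral also converges uniformly, so (2) holds at every point.

Suppose instead that $\|\psi\|_{\rm lip}<\infty$. Multiply $\int_0^y\psi$ by wider and wider smooth cutoffs, mollify, and differentiate. This gives $C_c^\infty$ functions that converge pointwise to $\psi$ and are bounded in $\|\cdot\|_{\rm lip}$. Dominated convergence, using (4), proves (2) at every point.

*Discretization.* Normalize the relevant norm of $\psi$ to one. By (4), restricting (2) to $1/Q\le|r|\le Q$ costs $O(C_\delta Q^{-1/4})$, in $L^1$ or $L^\infty$ respectively. The remaining measure $K(y)\,dy\,dr/|r|$ has total variation and first absolute moment in $y$ at most $4C_\delta\ln Q$. Also, $\psi(r(\cdot-y))$ has $L^1$ norm at most $Q$, or $L^\infty$ norm at most one. Restricting further to $|y|\le Z$ thus costs $O(C_\delta Q\ln Q/Z)$.

Divide the two remaining rectangles into cells of side at most $\mu$. Replace each cell by one of its points $(r_\nu,y_\nu)$, weighted by the signed measure $c_\nu$ of the cell.

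- For $\|\cdot\|_{\rm cur}$, the derivatives of $\psi(r(\cdot-y))$ in $y$ and $r$ have $L^1$ norms $\|\psi'\|_1\le1$ and $r^{-2}\|y\psi'\|_1\le Q^2$. The integrand varies on a cell by at most $2Q^2\mu$ in $L^1$.
- For $\|\cdot\|_{\rm lip}$, its value at $\tau$ varies on a cell by at most $\min\{2,\mu(|\tau|+Z+Q)\}\le2\sqrt{\mu(|\tau|+Z+Q)}$.

An $L^1$ error contributes at most $p$ times itself to the expectation. Choose $Q$, $Z$ and $1/\mu$, in this order, as large enough polynomials in $1/\kappa$. The $c_\nu$ are explicit Gaussian-damped integrals and are needed only to inverse-polynomial accuracy, so Riemann sums compute them in polynomial time. ∎

### B.2 Sampling from approximate interval sums

Let $m_i\in\mathbb R$ and $\xi_i\in\mathbb R^D$, for $i\le W$, satisfy $\sum_i|m_i|(1+\|\xi_i\|)\le1$. Fix $T\ge1$, $\Lambda\ge3$ and an integer $L\ge1$. Let $\mathcal J$ be the tree of half-open dyadic subintervals of $J_0=[-T,T)$ of depth at most $L$.

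For $u\sim N(0,I_D)$ and $t_i=\xi_i^\top u$, put
$$m(J)=\sum_{t_i\in J}m_i,\qquad z(J)=\sum_{t_i\in J}m_i\xi_i.$$
Suppose that we have estimates $\tilde m(J),\tilde z(J)$, determined by $u$. Write $e(J)=|\tilde m(J)-m(J)|+\|\tilde z(J)-z(J)\|$ for their error.

**Algorithm 1 (Sampling one hidden node).**

1. Draw $u$ and set $J=J_0$.
2. If $J$ has depth $L$, return $(w,\hat\xi)=(0,0)$.
3. If a child $J'$ of $J$ satisfies $|\tilde m(J')|\ge\Lambda|J'|$, take the leftmost such child. Return $w=2T\tilde m(J)/|J|$ and $\hat\xi=\tilde z(J')/\tilde m(J')$.
4. Otherwise replace $J$ by a uniformly random child and go to step 2.

**Lemma 5 (Node sampler).** *Assume that $|\tilde m(J_0)|\le2$ and $\mathbb E\sum_{J\in\mathcal J}e(J)\le\rho$. Put*
$$\theta=\frac{14(L+1)}\Lambda+2\Lambda\rho+2^{1-L}TW\Lambda+\frac1T.$$
*Then $|w|\le2T\Lambda$, and every $1$-Lipschitz $\phi:\mathbb R^D\to[-1,1]$ satisfies*
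$$\Big|\mathbb E[w\phi(\hat\xi)]-\sum_im_i\phi(\xi_i)\Big|\le\theta,\qquad \mathbb E|w\phi(\hat\xi)|\le\sum_i|m_i\phi(\xi_i)|+\theta.$$

*Proof.* Fix $u$. The intervals at which the algorithm can stop partition $J_0$, and each is reached with probability $|J|/2T$. Every visited interval satisfies $|\tilde m(J)|\le\Lambda|J|$. This holds at the root by assumption, and elsewhere because the algorithm did not stop at the parent. The bound on $w$ follows.

For a stopping interval $J$, let $\hat\xi_J$ be the returned vector. Let $\hat m_J=0$ at depth $L$, and $\hat m_J=\tilde m(J)$ otherwise. Put
$$E_J=\Big|\hat m_J\phi(\hat\xi_J)-\sum_{t_i\in J}m_i\phi(\xi_i)\Big|.$$
Given $u$, the means of $w\phi(\hat\xi)$ and $|w\phi(\hat\xi)|$ are $\sum_J\hat m_J\phi(\hat\xi_J)$ and $\sum_J|\hat m_J\phi(\hat\xi_J)|$. The expected mass outside $J_0$ is at most $\sum_i|m_i|\|\xi_i\|/T\le1/T$. Both claims therefore follow once we show that $\mathbb E\sum_JE_J\le\theta-1/T$.

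Define
$$M(J)=\sum_{t_i\in J}|m_i|,\qquad \bar M(J)=\sum_{t_i\in J}|m_i|(1+\|\xi_i\|),\qquad S(J)=\sum_{t_i,t_{i'}\in J}|m_im_{i'}|\,\|\xi_i-\xi_{i'}\|.$$
Since $t_i-t_{i'}\sim N(0,\|\xi_i-\xi_{i'}\|^2)$, we have $\|\xi_i-\xi_{i'}\|\Pr[|t_i-t_{i'}|\le d]\le d$ for all $d>0$. Summing over pairs and depths gives
$$\mathbb E\sum_{J\in\mathcal J}\frac{S(J)}{|J|}\le L+1. \tag{5}$$
If $M(J)>0$, averaging with weights $|m_i|/M(J)$ gives a vector $\xi^*$ such that
$$\sum_{t_i\in J}|m_i|\,\|\xi_i-\xi^*\|\le s:=S(J)/M(J).$$

*Case 1: $J$ has depth $L$.* If $J$ contains no label, then $E_J=0$. If $M(J)\le\Lambda|J|$, then $E_J\le\Lambda|J|$. Otherwise,
$$E_J\le|m(J)|+s\le\Lambda|J|+e(J)+\frac{S(J)}{\Lambda|J|}.$$
At most $W$ such intervals contain a label, so the terms $\Lambda|J|$ total at most $2^{1-L}TW\Lambda$.

*Case 2: step 3 selects $J'$, and $M(J)<\Lambda|J|/4$.* Then $e(J')\ge\Lambda|J|/2-M(J)>\Lambda|J|/4$. Hence $E_J\le\Lambda|J|+M(J)\le5e(J')$.

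*Case 3: step 3 selects $J'$, and $M(J)\ge\Lambda|J|/4$.* Then $s\le4S(J)/(\Lambda|J|)$, and
$$E_J\le s+e(J)+|\tilde m(J)|\min\{2,\|\hat\xi_J-\xi^*\|\}.$$
Suppose that $1+\|\xi^*\|\le\Lambda$. As $|\tilde m(J)|\le2|\tilde m(J')|$, the last term is at most
$$2\|\tilde z(J')-\tilde m(J')\xi^*\|\le2s+2\Lambda e(J').$$
Otherwise, $\Lambda M(J)\le M(J)(1+\|\xi^*\|)\le\bar M(J)+s$. The last term is then at most $2e(J)+2(\bar M(J)+s)/\Lambda$. Either way,
$$E_J\le\frac{12S(J)}{\Lambda|J|}+3e(J)+2\Lambda e(J')+\frac{2\bar M(J)}\Lambda.$$

The stopping intervals and their selected children are distinct members of $\mathcal J$. Also, $\sum\bar M(J)\le1$ over the stopping intervals. Summing the three cases and applying (5) completes the proof. ∎

## Appendix C. Proof of Theorems 1 and 2

We prove both theorems together. Rescale so that $B=1$. Let $B_i=\operatorname{Cur}(g_i)$ for Theorem 1 and $B_i=\operatorname{Lip}(g_i)$ for Theorem 2. After splitting off affine parts, $f$ is an affine function plus a sum (1) in which $g_i(0)=0$ and $\operatorname{Lip}(g_i)\le B_i$. Put $\epsilon_1=\epsilon/(2000\sqrt D)$ and $A=1+10\sqrt D$.

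**Step 1: A common parametrization.** Draw $v\sim N(0,I_D)$, and define
$$\alpha_i=a_i^\top v,\qquad \xi_i=a_i/\alpha_i,\qquad G_i(y)=g_i(\alpha_iy),\qquad \lambda_i=|\alpha_i|B_i.$$
Then $g_i(a_i^\top x)=G_i(\xi_i^\top x)$ and $\xi_i^\top v=1$. Also, $\operatorname{Lip}(G_i)\le\lambda_i$ and $\lambda_i\|\xi_i\|=B_i$.

Since $\mathbb E|\alpha_i|^{-1/2}<2$, Markov's inequality shows that with probability at least $0.98$,
$$\|v\|\le10\sqrt D,\qquad\sum_iB_i(1+\|\xi_i\|)^{1/2}\le300. \tag{6}$$
Fix such a $v$. Then $\lambda_i(1+\|\xi_i\|)\le AB_i$.

**Step 2: Interpolating the activations.** Choose integers $Y$ and $1/h$, polynomial in $D/\epsilon$, such that $hA+900Y^{-1/2}\le\epsilon_1$. Let $\Pi$ be the projection onto the ball of radius $Y$. For each of the $n_0$ integers $k$ with $|k|<Y/h$, put
$$m_{ik}=\frac{G_i(kh+h)-2G_i(kh)+G_i(kh-h)}h,\qquad \varphi_{k,x}(\xi)=\big((\Pi\xi)^\top x-kh\big)_+-(-kh)_+.$$
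For $x\in\mathbb B$, the function $\varphi_{k,x}$ is $1$-Lipschitz and bounded by $Y$. Define
$$f_1(x)=\sum_{i,k}m_{ik}\varphi_{k,x}(\xi_i).$$

Let $G_i^h$ be the piecewise linear interpolant of $G_i$ on $h\mathbb Z$, and let $\gamma_i$ be its slope on $[-Y,-Y+h]$. Node $i$ contributes $G_i^h(y)-\gamma_iy$ to $f_1(x)$, where $y=(\Pi\xi_i)^\top x$.

If $\|\xi_i\|\le Y$, this contribution equals $g_i(a_i^\top x)$ up to a linear function and an error of at most $h\lambda_i$. If $\|\xi_i\|>Y$, it has absolute value at most $2B_i$, while $|g_i(a_i^\top x)|\le B_i$. By (6), nodes of the second kind have $\sum B_i\le300Y^{-1/2}$. Thus some affine $\ell^*$ satisfies
$$\|f-f_1-\ell^*\|_{\mathbb B}\le\epsilon_1. \tag{7}$$

We always have $|m_{ik}|\le2\lambda_i$. Under the curvature bound, $m_{ik}=\int(1-|y/h-k|)_+\,dG_i''(y)$, so $\sum_k|m_{ik}|\le\lambda_i$. Consequently,
$$\sum_{i,k}|m_{ik}|\,\|\xi_i\|\le\Gamma, \tag{8}$$
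where $\Gamma=1$ for Theorem 1 and $\Gamma=2n_0$ for Theorem 2.

**Step 3: Finite differences.** Fix $k$ and put $b=kh$. For an integer $n$ to be chosen, let $z_l=lh/n^2$ and
$$\Phi(x)=\frac1{n^2}\sum_{l=1}^{n^2}\big[f(x+(b+z_l)v)-f(x+(b+z_l-h)v)\big].$$
Up to a constant, $\Phi(x)=\sum_i\Psi_i(\xi_i^\top x)$, where
$$\Psi_i(y)=\frac1{n^2}\sum_l\big[G_i(y+b+z_l)-G_i(y+b+z_l-h)\big].$$
Let $e_1,\dots,e_D$ be the standard basis, $e_0=v$, and $\xi_{ij}=\xi_i^\top e_j$. In particular, $\xi_{i0}=1$. For $0\le j\le D$, define
$$F_j(x)=\frac nh\Big[\Phi\Big(x+\frac hne_j\Big)-\Phi(x)\Big]=\sum_i\psi_{ij}(\xi_i^\top x),\qquad \psi_{ij}(y)=\frac nh\Big[\Psi_i\Big(y+\frac hn\xi_{ij}\Big)-\Psi_i(y)\Big].$$
With $4n^2$ queries we obtain a value $\tilde F_j(x)$ within $4n\eta/h$ of $F_j(x)$.

Replacing the average in $\Psi_i$ by the average over $z\in[0,h]$ changes it by at most $2\lambda_ih/n^2$. The derivative of the resulting function equals $m_{ik}$ at zero, is bounded by $2\lambda_i$, and is $(4\lambda_i/h)$-Lipschitz. Therefore
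$$|\psi_{ij}(0)-m_{ik}\xi_{ij}|\le\frac{4\lambda_i}n+4\lambda_i|\xi_{ij}|\min\Big(1,\frac{|\xi_{ij}|}n\Big)\le8AB_i\Big(\frac{1+\|\xi_i\|}n\Big)^{1/2}. \tag{9}$$

Next we bound the norms of $\psi_{ij}$. From $|\Psi_i|\le h\lambda_i$ and $\operatorname{Lip}(\Psi_i)\le2\lambda_i$, we get
$$|\psi_{ij}|\le2AB_i,\qquad \operatorname{Lip}(\psi_{ij})\le4n\lambda_i/h,\qquad \Big|\int_0^y\psi_{ij}\Big|\le2hAB_i.$$

Under the curvature bound, $|G_i''|(\mathbb R)\le\lambda_i$ and $\int|y|\,d|G_i''|\le B_i$. Moreover, $|\Psi_i'(y)|\le|G_i''|([y+b-h,y+b+h])$ almost everywhere. It follows that
$$\|\Psi_i'\|_1\le2h\lambda_i,\qquad \|y\Psi_i'\|_1\le2h(B_i+Y\lambda_i),\qquad |\Psi_i''|(\mathbb R)\le2\lambda_i.$$
The definition of $\psi_{ij}$ gives
$$\|\psi_{ij}\|_{\rm cur}\le2|\xi_{ij}|\,\|\Psi_i'\|_1+\frac{2n}h\Big(\|(1+|y|)\Psi_i'\|_1+|\Psi_i''|(\mathbb R)\Big).$$
Hence there is $H=O(nAY/h)$ such that $\|\psi_{ij}\|_{\rm cur}\le HB_i$ for Theorem 1, and $\|\psi_{ij}\|_{\rm lip}\le HB_i$ for Theorem 2.

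**Step 4: Interval sums.** Given $u$, let $t_i=\xi_i^\top u$ and $V_j(J)=\sum_{t_i\in J}\psi_{ij}(0)$. Let $J=[c-d,c+d)$ have left child $J^-$ and right child $J^+$. Then
$$V_j(J^+)-V_j(J^-)=\sum_i\psi_{ij}(0)\chi(\tau_i),\qquad\tau_i=(t_i-c)/d.$$
With the triples of Lemma 4, we estimate this difference by
$$\tilde\Delta_j(J)=\sum_\nu c_\nu\tilde F_j(x_\nu),\qquad x_\nu=\frac{r_\nu}d\big(u-(c+dy_\nu)v\big).$$
Since $\xi_i^\top x_\nu=r_\nu(\tau_i-y_\nu)$, Lemma 4 applies to each node separately. The density of $\tau_i$ is at most $d|\alpha_i|\le dA$.

Let $\mathcal E$ bound, for each $j$, the expected absolute error summed over all internal intervals, ignoring oracle noise. The half-lengths $d$ at each depth sum to $T$. For Theorem 1, we may therefore take
$$\mathcal E=\kappa\,LTAH. \tag{10}$$
For Theorem 2, we use $\mathbb E|\tau_i|^{1/2}\le2^{L/2}(1+\|\xi_i\|)^{1/2}$ and (6), which give $\mathcal E=O(\kappa\,4^LTAH)$.

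Now set
$$\tilde V_j(J_0)=\tilde F_j(0),\qquad \tilde V_j(J^\pm)=\tfrac12\big(\tilde V_j(J)\pm\tilde\Delta_j(J)\big).$$
Apart from noise, the error at the root comes from labels outside $J_0$. By (6), its expectation is at most $2A\sum_iB_i\min(1,\|\xi_i\|/T)\le600AT^{-1/2}$. The total error at each depth is at most the total at the previous depth plus the errors of the $\tilde\Delta_j$ at that previous depth.

We apply Lemma 5 to the masses $m_{ik}/2A$, using $\tilde m=\tilde V_0/2A$ and $\tilde z=(\tilde V_1,\dots,\tilde V_D)/2A$. These masses are correctly normalized because $|m_{ik}|(1+\|\xi_i\|)\le2AB_i$. Also, $|\tilde m(J_0)|\le2$ when $\eta\le h/2n$. Adding the errors from (9) and from the oracle, we may take
$$\rho=O(LD)\cdot\Big(n^{-1/2}+T^{-1/2}+\mathcal E+2^L\,\frac{n\eta}h\operatorname{poly}(1/\kappa)\Big). \tag{11}$$
Algorithm 1 needs these estimates along only one branch. A run therefore costs $\operatorname{poly}(D,L,n,1/\kappa)$.

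**Step 5: Parameters.** For large absolute constants $C_0,C_1$, put
$$N=\Big\lceil \frac{C_1\Gamma^2}{\epsilon^2}\Big\rceil,\qquad \epsilon_2=\min\Big(\epsilon_1,\frac\zeta{100N}\Big),\qquad \theta_0=\frac{\epsilon_2}{2AYn_0},$$
$$L=\lceil C_0\log_2X\rceil,\qquad\Lambda=\frac{56(L+1)}{\theta_0}.$$
Choose $n$ and $T\ge4/\theta_0$, then $\kappa$, and then $\eta\le\min(\epsilon_1,h/2n)$, so that (11) gives $\rho\le\theta_0/8\Lambda$.

The numbers $\Lambda,n,T$ are bounded by polynomials in $D,1/\epsilon,1/\zeta,L$ that do not depend on $C_0$. Hence $2^{1-L}TW\Lambda\le\theta_0/4$ once $C_0$ is large, and Lemma 5 holds with $\theta\le\theta_0$.

For Theorem 1, (10) shows that $1/\kappa$ is also polynomial in $D,1/\epsilon,1/\zeta,L$. For Theorem 2, it is polynomial in $X$. In both cases $\eta\le X^{-C}$ suffices.

**Step 6: Assembling the ticket.** For each $k$, run Algorithm 1 independently $n_1$ times, obtaining pairs $(w_{ks},\hat\xi_{ks})$. Put
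$$f_2(x)=\frac{2A}{n_1}\sum_{k,s}w_{ks}\,\varphi_{k,x}(\hat\xi_{ks}).$$
Lemma 5, applied to $\varphi_{k,x}/Y$, gives $\|\mathbb Ef_2-f_1\|_{\mathbb B}\le\epsilon_2$. By (3),
$$\mathbb E\|f_2-\mathbb Ef_2\|_{\mathbb B}\le16n_0AT\Lambda Y/\sqrt{n_1}.$$
This is at most $\epsilon_1$ for a polynomially large $n_1$.

Drop the zero terms and use the homogeneity of ReLU to write
$$f_2(x)=\sum_p\omega_p\big[(\hat a_p^\top x-\hat b_p)_+-(-\hat b_p)_+\big],\qquad\|\hat a_p\|=1.$$
Let $\mathcal C=\bigcup_i\mathbb Ra_i$. Apply the second inequality of Lemma 5 to $\|\Pi\xi\|/Y$ and to $\operatorname{dist}(\Pi\xi,\mathcal C)/Y$. The latter function vanishes at every $\xi_i$. Together with (8), this gives
$$\mathbb E\sum_p|\omega_p|\le2\Gamma,\qquad\mathbb E\sum_p|\omega_p|\operatorname{dist}(\hat a_p,\mathcal C)\le\epsilon_2.$$
By Markov's inequality, with probability at least $0.97$,
$$\|f_2-f_1\|_{\mathbb B}\le200\epsilon_1,\qquad\sum_p|\omega_p|\le200\Gamma,\qquad\sum_p|\omega_p|\operatorname{dist}(\hat a_p,\mathcal C)\le100\epsilon_2.$$
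Assume that these bounds hold. The algorithm aborts if the second one fails.

Let $\ell$ be the affine function that interpolates $\tilde f-f_2$ at $0,e_1,\dots,e_D$. By (7),
$$\|f-f_2-\ell\|_{\mathbb B}\le(2+2\sqrt D)\cdot202\epsilon_1\le\epsilon/2.$$

Finally, make $N$ independent draws. Each selects term $p$ with probability $|\omega_p|/200\Gamma$, and selects nothing with the remaining probability. Give a selected term the weight $200\Gamma\operatorname{sign}(\omega_p)/N$.

By (3) and Markov's inequality, the sum of the selected terms is within $\epsilon/2$ of $f_2$ with probability at least $0.99$. The probability that some selected direction is farther than $\zeta/2$ from $\mathcal C$ is at most $N\epsilon_2/(\Gamma\zeta)\le0.01$. A unit vector within $\zeta/2$ of $\mathcal C$ is within $\zeta$ of some $\pm a_i$. Adding $\ell$ thus yields the ticket, and its output weights sum in absolute value to at most $200\Gamma$.

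With probability at least $0.99$, all the vectors $u$ have polynomially bounded norm, so all queries have norm at most $X^C$. The failure probabilities total at most $0.08$. The runtime is $n_0n_1\operatorname{poly}(D,L,n,1/\kappa,N)$, as required by both theorems. ∎

## Appendix D. Proof of Theorem 3 and optimality of the size

**Part 1.** Let $q=2D^5$. For $s\in\{0,\frac1D,\dots,\frac{D-1}D\}^D$, put
$$f_s(x)=\prod_{j=1}^D\cos^{2q}\Big(\frac\pi2(\sqrt Dx_j-s_j)\Big)=\sum_{k\in\{-q,\dots,q\}^D}p_k\cos\big(\pi k^\top(\sqrt Dx-s)\big).$$
The coefficients $p_k$ form a product of centered binomial distributions. This cosine network has width $W=(2q+1)^D\le D^{6D}$ and satisfies $\sum_i\operatorname{Lip}(g_i)\le\pi Dq$.

Let $R_s$ be the set on which every coordinate of $\sqrt Dx-s$ has distance less than $1/2D$ from $2\mathbb Z$. These sets are disjoint. Outside $R_s$,
$$0\le f_s\le\cos^{2q}(\pi/4D)\le e^{-q/2D^2}\le\eta.$$
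Thus $f_s\mathbf 1_{R_s}$ is an $\eta$-oracle.

A query to this oracle can be simulated with $O(1)$ tests of whether a given candidate equals $s$. A $1/4$-approximation identifies $s$ through its values at the points $s'/\sqrt D\in\mathbb B$. The search bound gives $\Omega(D^{D/2})=\Omega(W^{1/12})$ queries.

**Part 2.** Let $\varrho$ be the norm of a standard Gaussian vector in $\mathbb R^D$, and define $\sigma(y)=\mathbb E\cos(\varrho y)$. For a uniformly random unit vector $a$, we have $\mathbb E_a\sigma(a^\top x)=e^{-\|x\|^2/2}$.

The density $p(r)\propto r^{D-1}e^{-r^2/2}$ of $\varrho$ is bounded by an absolute constant, and $\widehat{\sigma''}(\omega)=-\pi\omega^2p(|\omega|)$. This transform and its first two derivatives are bounded by $p(|\omega|)$ times a fixed polynomial in $|\omega|$ and $D$. Plancherel's theorem and Cauchy–Schwarz give $\operatorname{Cur}(\sigma)\le\operatorname{poly}(D)$.

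By a volume argument, there is a set $\mathcal S\subset\mathbb B$ of $2^D$ points with pairwise distances at least $1/2$. Put $\mu^2=32\ln(2/\eta)$ and $Z=\mu(2^D+1)$. Let $k$ be the least even integer with $k\ge60Z^2$. Since $|\sigma^{(k)}|\le\mathbb E\varrho^k\le(2k)^{k/2}$, the Taylor polynomial of $\sigma$ of degree $k-1$ has error at most
$$\big(eZ\sqrt{2/k}\big)^k\le2^{-k}\le\eta/4\qquad\text{on }[-Z,Z].$$

By Carathéodory's theorem, some probability distribution $(p_i)$ on $W\le k^D+1$ unit vectors $a_i$ matches all moments of $a$ of degree less than $k$. For $s\in\mathcal S$, define
$$f_s(x)=\sum_ip_i\,\sigma\big(\mu a_i^\top(x-s)\big).$$
This network has $\log W=O(D^2)$ and total curvature norm at most $2\mu\operatorname{Cur}(\sigma)\le\operatorname{poly}(D)$. On $\|x\|\le2^D$, it is within $\eta/2$ of $e^{-\mu^2\|x-s\|^2/2}$.

That Gaussian is at most $\eta/2$ when $\|x-s\|\ge1/4$. Setting it to zero there gives an $\eta$-oracle on the permitted queries. The supports of these oracles are disjoint, so the reduction of Part 1 gives $\Omega(2^{D/2})$ queries. ∎

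**Optimality of the size.** Let $f(x)=\frac1n\sum_{j\le n}|x_j|$ with $n\le D$, so that $B=2$. A network with at most $n/2-1$ nodes and an affine term is constant on a subspace of $\mathbb R^n$ of dimension at least $n/2$. By averaging, some sign vector has a projection of length at least $\sqrt{n/2}$ onto this subspace. The unit vector $x$ along that projection satisfies $f(x)-f(0)\ge1/\sqrt{2n}$. The uniform error is therefore at least $1/\sqrt{8n}$, which gives the lower bound $\Omega(B^2/\epsilon^2)$.

## Appendix E. Limitations

Our access model differs from the fixed dataset of [1, 2]. It requires chosen queries with $O(\log X)$ bits of relative accuracy, at points far outside the unit ball. The ticket approximates original directions but does not identify the original scales or biases. The lower bounds are worst-case statements for oracles of the stated precision.

The results concern one hidden layer. We have not optimized the polynomial exponents, which are large, and we report no numerical experiments.
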